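\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,mathrsfs,hyperref,parskip}

\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{ex}{Example}
\newtheorem{Q}{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sD}{\mathscr{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}

\begin{document}

\title[Flat Systems Beyond Cascade Feedback Linearization]{Flat Control Systems Beyond the Reach of Cascade Feedback Linearization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Klotz conjectured that every dynamic feedback linearizable control system with symmetry is cascade feedback linearizable. We show that this fails even when the quotient system is static feedback linearizable. We construct flat contact sub-connections that are not cascade feedback linearizable with respect to their structure group, and that no invariant dynamic feedback can make so. They exist for a one-dimensional group with any number $m\geq2$ of controls, and for every Lie group of positive dimension with a suitable number of controls. In the second family we determine exactly which infinitesimal symmetries a linearization can retain. One example with two controls has no symmetries outside its structure group, so it is not cascade feedback linearizable with respect to any group. All results are local and concern smooth real systems.
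\end{abstract}

\maketitle

\tableofcontents

\section{Background on Linearization and Symmetry}

\subsection{Introduction}
Many nonlinear control systems become linear once suitable states are added, and many have symmetries. If a symmetric system can be linearized at all, can it be linearized without breaking the symmetry? The answer decides how far a method based on symmetry reduction can go.

Cascade feedback linearization is such a method. It was introduced by Vassiliou \cite{V}, and rests on the study of linearizable quotients by De Don\'a, Tehseen, and Vassiliou \cite{DTV}. One first linearizes the quotient by a symmetry group $G$, which puts the system into the form of a \textit{contact sub-connection}. One then prescribes some of the contact coordinates as functions of time and linearizes what remains. For $\dim G=1$, Klotz \cite{K} found an obstruction to the second step in terms of a truncated Euler operator, together with a class of systems on which the step succeeds. Clelland, Klotz, and Vassiliou \cite{CKV} showed how the two steps produce a dynamic feedback linearization, and Klotz and Vassiliou \cite{KV} have since developed the first step further.

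These results make cascade linearizability a sufficient condition for dynamic feedback linearizability. Klotz conjectured that, for a system with a control admissible symmetry group, it is also necessary \cite[Section 4.7, Conjecture 5]{K}. The conjecture is most plausible when the first step is known to succeed and the contact coordinates may be changed freely before the second. We show that it fails even then.
\begin{enumerate}
\item The contact sub-connection $\dot\theta=p(r,\dot r,\ddot r,\dot y)$, where
\[
r^2p^3+(\dot r^2-2r\ddot r)\,p+r^6=\dot y,\qquad r>0,\quad \dot r^2>2r\ddot r,
\]
is flat. It is not cascade feedback linearizable with respect to translations of $\theta$. This remains true when $r$ and $y$ are replaced by arbitrary differential expressions in any number of new functions (Theorem \ref{dim one}).
\item After one invertible substitution, this system has no other symmetries. So the conjecture also fails if one is free to choose the group (Theorem \ref{no other}).
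\item For every Lie group $G$ of positive dimension and every real representation $V$ with $\dim V\geq2$, there is a flat contact sub-connection with group $G$ that has the following property. A subalgebra of $\fg$ can be retained by a linearization if and only if it leaves a line in $V$ invariant. Every such $G$ therefore has a counterexample (Theorem \ref{every group}).
\end{enumerate}

The rest of Section 1 introduces the examples and shows that they are flat. In Section 2 we write them as contact sub-connections. Section 3 contains the main step: any formula for solutions in terms of arbitrary functions singles out a constant direction, unless $z$ does not depend on those functions. The theorems are deduced from this in Section 4.

\subsection{Control Systems and Two Examples}
A control system $\Sigma$ is a smooth system $\dot{\mathbf x}=\mathbf f(t,\mathbf x,\mathbf u)$. A \textit{state function} is a function of $(t,\mathbf x)$. The infinite prolongation of $\Sigma$ has coordinates $(t,\mathbf x,\mathbf u,\dot{\mathbf u},\ldots)$, and each function on it depends on finitely many of them. We write $D$, or a dot, for the total derivative. All groups and maps are local.

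\begin{defn}
An \textbf{extended static feedback transformation} (ESFT) is a diffeomorphism $(t,\mathbf x,\mathbf u)\mapsto(t,\varphi(t,\mathbf x),\psi(t,\mathbf x,\mathbf u))$. A system is \textbf{extended static feedback linearizable} (ESFL) if an ESFT takes it to a Brunovsk\'y normal form
\begin{equation}\label{brunovsky}
\dot\phi^b_l=\phi^b_{l+1},\qquad 0\leq l<\sigma_b,\quad 1\leq b\leq q,
\end{equation}
with chain lengths $\sigma_b\geq1$. An \textbf{infinitesimal symmetry} is a vector field whose flow consists of ESFTs preserving the system.
\end{defn}
An infinitesimal symmetry prolongs to a vector field that annihilates $t$, commutes with $D$, and maps state functions to state functions. The control admissible symmetry groups of \cite{DTV,K} are generated by such vector fields.

The following two examples will be used throughout. In both we assume $z\neq0$.

\begin{ex}\label{planar}
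Let $V=\R^2$ and identify $\Lambda^2V$ with $\R$. The system $\Sigma_0$ has states $z,\dot z\in V$ and $\epsilon\in\R$, control $\ddot z$, and equation
\begin{equation}
\dot\epsilon=\dot z\wedge\ddot z+|z|^6.
\end{equation}
The group $G=SO(2)$ acts by rotating $z$.
\end{ex}
The term $\dot z\wedge\ddot z$ is familiar in planar mechanics from the Lagrangian of Lukierski, Stichel, and Zakrzewski \cite{LSZ}.

\begin{ex}\label{general}
Let $G$ be a Lie group of positive dimension and $V$ a real representation of dimension $n\geq2$. Choose any Euclidean norms on $\fg$, $V$, and $\Lambda^2V$. The system $\Sigma_V$ has states $g\in G$, $z,\dot z\in V$, $\epsilon\in\Lambda^2V$, $\mu\in\R$, controls $\Omega\in\fg$, $\ddot z\in V$, $\alpha\in\Lambda^2V$, and equations
\begin{equation}\label{general system}
\begin{aligned}
g^{-1}\dot g&=\Omega,\\
\dot\epsilon&=\dot z\wedge\ddot z+g\alpha,\\
\dot\mu&=N:=|\Omega|^2+|\alpha|^2+|g^{-1}z|^2.
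\end{aligned}
\end{equation}
An element $h\in G$ acts by $(g,z,\epsilon)\mapsto(hg,hz,h\epsilon)$ and fixes $\mu,\Omega,\alpha$.
\end{ex}
Both examples contain an equation of the form
\begin{equation}\label{common}
\dot\epsilon=\dot z\wedge\ddot z+f,
\end{equation}
with $f=|z|^6$ in the first and $f=g\alpha$ in the second.

\subsection{Flat Control Systems}
\begin{defn}
A \textbf{morphism} $\Sigma'\to\Sigma$ is a smooth map from an open subset of the infinite prolongation of $\Sigma'$ to that of $\Sigma$ which preserves $t$ and $D$. An invertible morphism is an \textbf{equivalence}. A \textbf{parametrization} of $\Sigma$ by $q$ functions is a morphism from (\ref{brunovsky}), that is, from an open subset of $J^\infty(\R,\R^q)$. The system $\Sigma$ is \textbf{flat} if it has an invertible parametrization near each point of a dense open subset of its infinite prolongation. The functions $\phi^b_0$ then form a \textbf{flat output}.
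\end{defn}
A parametrization is thus a formula that turns $q$ arbitrary functions of time into a solution. We do not require it to produce all solutions.

Flatness was introduced by Fliess, L\'evine, Martin, and Rouchon \cite{FLMR}. Flat systems are explicitly integrable and dynamic feedback linearizable, that is, EDFL in the terminology of \cite{K}; see \cite[Section 2]{CKV}. Flat outputs on which a symmetry group acts by point transformations were singled out by Martin, Murray, and Rouchon \cite{MMR}. Welde, Kvalheim, and Kumar \cite{WKK} give conditions under which mechanical systems have them. Collon and Rudolph \cite{CR} observe that a symmetry acts on \textit{every} flat output if the transformations may involve arbitrary derivatives. Our concern is whether it can act by ESFTs.

\begin{prop}\label{flat}
The systems $\Sigma_0$ and $\Sigma_V$ are flat.
\end{prop}
\begin{proof}
Fix a nonzero vector $a\in V$ and a complement to $\R a$. Write $z=xa+w$ with $w$ in the complement, and set
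\begin{equation}\label{eta}
\eta=\epsilon-2x\,a\wedge\ddot w+\dot x\,a\wedge\dot w.
\end{equation}
Then (\ref{common}) becomes
\begin{equation}\label{eta equation}
\dot\eta=-2x\,a\wedge\dddot w+\dot w\wedge\ddot w+f,
\end{equation}
in which no derivative of $x$ appears.

For $\Sigma_0$, this is one polynomial equation of degree six in $x$. Away from the nowhere dense set where $x$ is a multiple root, it can be solved for $x$. Hence $(w,\eta)$ is a flat output.

For $\Sigma_V$, equation (\ref{eta equation}) expresses $\alpha$ as an affine function of $x$. The only remaining equation is $\dot\mu=N$. It is quadratic in $x$, its leading coefficient is at least $|g^{-1}a|^2$, and its coefficients depend only on the jets of $g,w,\eta,\mu$. Solving for $x$ where the root is simple shows that $(g,w,\eta,\mu)$ is a flat output.
\end{proof}
These flat outputs depend on the choice of a line $\R a$. We will see that such a choice cannot be avoided.

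\section{The Examples as Contact Sub-connections}
In this section we show that the quotients of both examples are flat as well. This places the examples, up to equivalence, in the setting of \cite[Chapter 4]{K}.

\begin{defn}[\cite{V,K}]
Let $J^\kappa$ be the jet space with coordinates $t$ and $y^i_l$, where $1\leq i\leq m$ and $0\leq l\leq\sigma_i$. A \textbf{contact sub-connection} with group $G$ is a control system on an open subset of $J^\kappa\times G$ of the form
\begin{equation}
\dot y^i_l=y^i_{l+1}\quad(l<\sigma_i),\qquad g^{-1}\dot g=P,
\end{equation}
where $P$ is a $\fg$-valued function on an open subset of $J^\kappa$.
\end{defn}
Here $G$ acts by left translations; replacing $g$ by $g^{-1}$ gives the convention of \cite{K}. We always take the $\sigma_i$ so large that $P$ does not involve the controls $y^i_{\sigma_i}$. Then $G$ is control admissible and strongly transverse, and the quotient is a Brunovsk\'y normal form.

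\begin{prop}\label{sub-connections}
On suitable open sets, $\Sigma_0$ and $\Sigma_V$ are $G$-equivariantly equivalent to contact sub-connections $\gamma_0$ and $\gamma_V$, with $2$ and $\dim G+n(n+1)/2$ controls respectively. The first is $\dot\theta=p(r,\dot r,\ddot r,\dot y)$, with contact variables $r$ and $y$, where $p$ is the real root of
\begin{equation}\label{cubic}
r^2p^3+(\dot r^2-2r\ddot r)\,p+r^6=\dot y
\end{equation}
on the set $r>0$, $\dot r^2>2r\ddot r$. In particular, $\gamma_0$ and $\gamma_V$ are flat.
\end{prop}
\begin{proof}
For $\Sigma_0$, put $z=r(\cos\theta,\sin\theta)$. Then
\begin{align*}
\dot z\wedge\ddot z&=2\dot r^2\dot\theta+r\dot r\ddot\theta-r\ddot r\dot\theta+r^2\dot\theta^3\\
&=D(r\dot r\dot\theta)+(\dot r^2-2r\ddot r)\dot\theta+r^2\dot\theta^3.
\end{align*}
With $y=\epsilon-r\dot r\dot\theta$, the system says exactly that $p=\dot\theta$ satisfies (\ref{cubic}). On the stated set the cubic has positive derivative in $p$, so it has one real root, which is analytic in the coefficients. Rotations translate $\theta$ and fix $r$ and $y$.

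For $\Sigma_V$, fix a nonzero $X\in\fg$ and write $\Omega=\Omega'+sX$, with $\Omega'$ in a fixed complement to $\R X$. Define the $G$-invariant functions
\[
Z=g^{-1}z,\qquad U=\dot Z+\Omega'Z,\qquad H=g^{-1}\epsilon-s\,U\wedge XZ.
\]
Let $\nabla=D+\Omega$. The second equation of (\ref{general system}) reads
\[
\alpha=\nabla(H+s\,U\wedge XZ)-\nabla Z\wedge\nabla^2Z.
\]
Since $\nabla Z=U+sXZ$, the coefficient of $\dot s$ is $U\wedge XZ$ in each of the two terms, and these cancel. Thus $\alpha$ is a polynomial in $s$ whose coefficients depend only on the jets of $\Omega',Z,H$. The same holds for $N$. Moreover $N$ is not constant in $s$, because $N\geq|\Omega'+sX|^2$.

Near a point where $\partial N/\partial s\neq0$, we solve $\dot\mu=N$ for $s$ as a function $S$ of the jets of $\Omega',Z,H,\mu$. These four quantities are unconstrained, and the system becomes $g^{-1}\dot g=\Omega'+SX$. This is a contact sub-connection with $(\dim G-1)+n+\binom n2+1$ contact variables.
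\end{proof}

\section{Parametrizations and Their Leading Directions}
We now study all parametrizations of the two examples, without reference to symmetry. The method of comparing highest derivatives goes back to Hilbert \cite{H}. Its first step is the ruled manifold condition of Sluis \cite{S} and Rouchon \cite{R}, and Avanessoff and Pomet \cite{AP} carried it to lower orders for systems with three or four states.

\subsection{The Truncated Total Derivative}
We begin with one arbitrary function. On $J^\infty(\R,\R)$ we use coordinates $t,\phi_0,\phi_1,\ldots$ and write $\partial_k=\partial/\partial\phi_k$. We work on coordinate boxes and shrink them when necessary. The \textit{order} of a function $h$ is the largest $k$ with $\partial_kh\not\equiv0$, and is $-1$ if $h$ depends only on $t$.

If $h$ has order $l\geq0$, then $\partial_{l+1}Dh=\partial_lh$. This gives the following fact.
\begin{lem}\label{order}
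If $Dh$ has order at most $k\geq0$, then $h$ has order less than $k$ and $Dh$ is affine in $\phi_k$. The same holds for a $G$-valued function $g$, with $g^{-1}Dg$ in place of $Dh$. If $Dh=0$, then $h$ is locally constant.
\end{lem}
With several arbitrary functions, the lemma holds for the order in each one separately.

Fix $j\geq0$, and call a function \textit{lower} if its order is less than $j$. A \textit{top coordinate} is a function $\tau=c_1\phi_j+c_0$, with $c_0,c_1$ lower and $c_1\neq0$. In the coordinates $t,\phi_0,\ldots,\phi_{j-1},\tau,\dot\tau,\ddot\tau,\ldots$ we have
\begin{equation}
D=\sD+\dot\tau\,\partial_\tau+\ddot\tau\,\partial_{\dot\tau}+\cdots.
\end{equation}
The operator $\sD$ annihilates $\tau$ and its derivatives. It agrees with $D$ on lower functions, and sends them to affine functions of $\tau$. For $\tau=\phi_j$ it is the truncated total derivative of \cite{K}.

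\begin{lem}\label{four equations}
Suppose that $z$, $\epsilon$, and $f$ satisfy (\ref{common}), where $z$ has order at most $j$. Put $A=\sD z$, $B=z_\tau$, and $e=\epsilon-\dot\tau\,A\wedge B$. Then
\begin{equation}\label{expansion}
\begin{aligned}
De-f={}&\dot\tau^3\,B\wedge B_\tau+\dot\tau^2\,B\wedge(2A_\tau+\sD B)\\
&+\dot\tau\,(A\wedge A_\tau+2B\wedge\sD A)+A\wedge\sD A.
\end{aligned}
\end{equation}
If $f$ also has order at most $j$, then so does $e$, and
\begin{gather}
B\wedge B_\tau=0,\qquad B\wedge(2A_\tau+\sD B)=0,\label{top two}\\
e_\tau=A\wedge A_\tau+2B\wedge\sD A,\qquad f=\sD e-A\wedge\sD A.\label{bottom two}
\end{gather}
\end{lem}
\begin{proof}
We have $\dot z=A+\dot\tau B$ and
\begin{align*}
\ddot z&=\sD A+\dot\tau(A_\tau+\sD B)+\dot\tau^2B_\tau+\ddot\tau B,\\
D(\dot\tau\,A\wedge B)&=\ddot\tau\,A\wedge B+\dot\tau^2(A\wedge B)_\tau+\dot\tau\,\sD(A\wedge B).
\end{align*}
Subtracting the last line from $\dot z\wedge\ddot z$ gives (\ref{expansion}). If $f$ has order at most $j$, then $De$ has order at most $j+1$. By Lemma \ref{order}, $e$ has order at most $j$, so $De=\sD e+\dot\tau e_\tau$. Now compare powers of $\dot\tau$.
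\end{proof}

The next lemma says that if the direction of $\partial_jz$ moves, then the dependence of $z$ and $f$ on $\tau$ is very restricted.

\begin{lem}\label{dichotomy}
Suppose that (\ref{common}) holds on a connected open set, that $z$ and $f$ have order at most $j$, and that $\partial_jz$ is nowhere zero. Suppose also that the line spanned by $\partial_jz$ is not constant. Then on some open subset there is a top coordinate $\tau$ for which one of the following holds, with $v_0,v_1$ lower and $v_1\neq0$.
\begin{enumerate}
\item[(i)] $z=v_0+\tau v_1$, and $f$ is a polynomial in $\tau$ of degree at most five.
\item[(ii)] $\tau>0$ and $z=v_0+\tau^{-2/3}v_1$. When the lower coordinates are fixed, $f$ extends analytically to all $\tau>0$ and is $O(\tau^{-4/3})$ as $\tau\to0$.
\end{enumerate}
\end{lem}
\begin{proof}
Pass to an open set where the total derivative of the line is nonzero. Choose linear coordinates on $V$ so that the first component $x$ of $z$ has $x_\tau\neq0$. Write $B=x_\tau a$. The first equation of (\ref{top two}) shows that $a$ is lower. Then $w=z-xa$ is lower too, and the first components of $\dot a$ and $\dot w$ vanish.

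We have $A=(\sD x)a+x\dot a+\dot w$. Hence, modulo $a$,
\[
2A_\tau+\sD B\equiv3x_\tau\dot a+2x\,\partial_\tau\dot a+2\,\partial_\tau\dot w.
\]
By (\ref{top two}) the right side is a multiple of $a$. Its first component is zero, so it vanishes. Choose a nonzero component $L$ of $\dot a$, and let $W$ be the corresponding component of $\dot w$. Both are affine in $\tau$, and for every top coordinate
\begin{equation}\label{ode}
3Lx_\tau+2L_\tau x+2W_\tau=0.
\end{equation}

Suppose that $L_\tau\equiv0$. Then $x_\tau$ is lower, so $z$ is affine in $\tau$. The operator $\sD$ raises the degree in $\tau$ by at most one. Thus $A$ and $\sD A$ have degrees at most two and three. By (\ref{bottom two}), $e$ has degree at most four and $f$ has degree at most five. This is case (i).

Otherwise, on a smaller open set we may take $\tau=|L|$. Then (\ref{ode}) says that $3\tau x_\tau+2x$ is lower. So $x=x_0+c\tau^{-2/3}$, with $x_0,c$ lower and $c\neq0$, and $z$ has the form in (ii).

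It follows that $A$ and $\sD A$ are finite sums of powers $\tau^{k/3}$ with lower coefficients and $k\geq-2$. The same holds for $B$ and $A_\tau$ with $k\geq-5$, and therefore for $e_\tau$ with $k\geq-7$. Integrating and using (\ref{bottom two}), we find that $f$ is a finite combination of powers $\tau^{k/3}$ with $k\geq-4$ and of $\log\tau$ and $\tau\log\tau$. This is case (ii).
\end{proof}

\subsection{Constancy of the Leading Direction}
The nonlinear terms in the two examples were chosen to rule out both cases of Lemma \ref{dichotomy}.

\begin{prop}\label{one function}
Consider a parametrization of $\Sigma_0$ or $\Sigma_V$ by one function, on a connected open set where $z$ has order $j\geq0$ and $\partial_jz$ is nowhere zero. Then the line spanned by $\partial_jz$ is constant.
\end{prop}
\begin{proof}
Assume that it is not constant.

For $\Sigma_0$, the function $f=|z|^6$ has order at most $j$, so Lemma \ref{dichotomy} applies. In case (i), $|z|^6$ has degree six in $\tau$. In case (ii), its analytic extension is asymptotic to $|v_1|^6\tau^{-4}$ as $\tau\to0$. Both contradict the lemma.

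For $\Sigma_V$, let $k$ be the larger of the orders of $\Omega$ and $\alpha$. We first show that $k\leq j$. Suppose that $k>j$. By Lemma \ref{order}, $g$ is independent of $\phi_k$ and $\Omega$ is affine in $\phi_k$.

Take $\tau=\phi_j$ in (\ref{expansion}). The right side has order at most $k$ and is polynomial in $\phi_k$. Since $f=g\alpha$ has order at most $k$, the function $De$ has order at most $k$ and is affine in $\phi_k$. Hence $\alpha$ is polynomial in $\phi_k$. On some $\phi_k$-line, $N$ is then a sum of squares of real polynomials that are not all constant, so it has degree at least two. But $N=D\mu$ has order at most $k$ and must be affine in $\phi_k$. This contradiction shows that $k\leq j$.

Consequently $g$ is lower, $f$ has order at most $j$, and $\Omega$ and $N$ are affine in any top coordinate. Apply Lemma \ref{dichotomy} and fix the lower coordinates. In case (i), $N$ is a sum of squares of polynomials in $\tau$ and $g^{-1}z$ is not constant, so $N$ is not affine. In case (ii), the expression
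\[
|\Omega|^2+|g^{-1}f|^2+|g^{-1}z|^2
\]
extends analytically to $\tau>0$, so it is affine on that whole half-line. Yet its last term tends to infinity as $\tau\to0$, and the other terms are nonnegative. Both cases are impossible.
\end{proof}

Now consider a parametrization by $q$ functions. After restricting to a box, we may assume that for each $b$ one of two things holds. Either $z$ does not involve $\phi^b$ at all, or $z$ has order $j_b$ in $\phi^b$ and the \textit{leading vector}
\[
B_b=\partial z/\partial\phi^b_{j_b}
\]
is nowhere zero.

\begin{prop}\label{many functions}
On such a box, all the leading vectors of a parametrization of $\Sigma_0$ or $\Sigma_V$ lie on a single constant line in $V$.
\end{prop}
\begin{proof}
Fix a point of the box, lying over $t=t_0$. Choose functions $F^1(t),\ldots,F^q(t)$ whose jets at $t_0$ agree with that point to a sufficiently high order.

Given a leading vector $B_b$, substitute $\phi^b=F^b(t)+\phi$ and $\phi^d=F^d(t)$ for $d\neq b$. This is a parametrization by one function, defined near the zero jet. Proposition \ref{one function} shows that the line $\R B_b$ has zero total derivative at the chosen point. The point was arbitrary, so each line $\R B_b$ is constant.

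Suppose that $\R B_b\neq\R B_c$, with $j_b\geq j_c$. Now substitute
\[
\phi^b=F^b(t)+\phi,\qquad \phi^c=F^c(t)+(t-t_0)\,\phi_{j_b-j_c},
\]
and $\phi^d=F^d(t)$ for the other indices. Then $z$ has order $j_b$ in $\phi$, and
\[
\partial_{j_b}z=B_b+(t-t_0)B_c.
\]
This vector is nowhere zero, and it lies on $\R B_b$ only when $t=t_0$. That contradicts Proposition \ref{one function}.
\end{proof}

\section{The Limits of Cascade Feedback Linearization}

\subsection{Cascades and Invariant Parametrizations}
\begin{defn}[\cite{V,K}]
A \textbf{partial contact curve reduction} of a contact sub-connection is the system obtained by prescribing some, but not all, of its contact variables as functions of time. Let $G$ be a control admissible symmetry group of a control system. The system is \textbf{cascade feedback linearizable} (CFL) with respect to $G$ if:
\begin{enumerate}
\item its quotient is ESFL, so that an equivariant ESFT takes the system to a contact sub-connection, and
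\item for some choice of contact variables, the reductions along generic functions of time are ESFL.
\end{enumerate}
\end{defn}
We will rule out a much weaker property.

\begin{defn}
Let $G$ be a symmetry group of $\Sigma$, and let $\fh\subset\fg$ be a subalgebra. An \textbf{$\fh$-invariant parametrization} of $\Sigma$ is an $\fh$-equivariant morphism to $\Sigma$ from an ESFL system on which $\fh$ acts by infinitesimal symmetries.
\end{defn}
The ESFL system may have any number of states and controls. A flat output on which $\fh$ acts by point transformations gives an example. So does a cascade, as we now show.

\begin{lem}\label{cascade gives invariant}
Let $\Sigma'\to\Sigma$ be a $G$-equivariant morphism of $G$-invariant systems. Suppose that, near a point of its domain, $\Sigma'$ is ESFL or is CFL with respect to $G$. Then $\Sigma$ has a $\fg$-invariant parametrization.
\end{lem}
\begin{proof}
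The ESFL case is the definition. In the CFL case, choose an ESFL reduction that passes through the domain. Since $G$ fixes the contact variables, it acts on the reduced system by ESFTs. The inclusion of the reduced system is an equivariant morphism, and we compose it with the given one.
\end{proof}
The lemma applies when $\Sigma'$ is a prolongation of $\Sigma$. More generally, it applies when $\Sigma'$ comes from any $G$-invariant dynamic feedback, endogenous or not.

\subsection{Necessity of an Invariant Line}
\begin{thm}\label{necessity}
Let $\fh\subset\fg$ be a subalgebra. If $\Sigma_0$ or $\Sigma_V$ has an $\fh$-invariant parametrization, then $\fh$ leaves a line in $V$ invariant.
\end{thm}
\begin{proof}
Put the ESFL system in the form (\ref{brunovsky}), and let $\xi_X$ be the prolonged symmetry corresponding to $X\in\fh$. By equivariance,
\begin{equation}\label{equivariance}
\xi_Xz=Xz.
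\end{equation}
Restrict to a box as in Proposition \ref{many functions}. If $z$ depends only on $t$, then (\ref{equivariance}) shows that $\fh$ annihilates the nonzero vector $z(t)$, and we are done. Otherwise there are leading vectors, and they span a constant line $\R a$.

For each integer $k$, let $\cF_k$ be the space of functions of $t$ and of the $\phi^b_l$ with $l<\sigma_b+k$. We claim that $\xi_X$ preserves every $\cF_k$. It preserves $\cF_0$, the space of state functions, and it commutes with $D$. This gives the claim for $k\geq0$. The remaining cases follow by descending induction from
\[
\cF_{k-1}=\{h\in\cF_k: Dh\in\cF_k\}.
\]

Let $k$ be the least integer such that all components of $z$ belong to $\cF_k$. For a linear form $\ell\in V^*$, the function $\ell(z)$ belongs to $\cF_{k-1}$ exactly when $\ell$ annihilates the leading vectors $B_b$ with $j_b=\sigma_b+k-1$. There is at least one such vector, so the condition is $\ell(a)=0$.

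Suppose that $\ell(a)=0$. Then $\ell(Xz)=\xi_X\ell(z)$ belongs to $\cF_{k-1}$. Applying the criterion to $\ell\circ X$ gives $\ell(Xa)=0$. Therefore $Xa\in\R a$.
\end{proof}

\subsection{Sufficiency of an Invariant Line}
For the sub-connections $\gamma_V$, the condition of Theorem \ref{necessity} is exact.

\begin{thm}\label{every group}
Let $G$ be a Lie group of positive dimension.
\begin{enumerate}
\item Let $V$ be a real representation with $\dim V\geq2$, and let $\fh\subset\fg$ be a subalgebra. The flat contact sub-connection $\gamma_V$ has an $\fh$-invariant parametrization if and only if $\fh$ leaves a line in $V$ invariant. In that case the parametrization can be taken to be an equivalence.
\item One can choose $V$ so that no $G$-invariant system with an equivariant morphism to $\gamma_V$ is ESFL, or CFL with respect to $G$, on the domain of that morphism. In particular, $\gamma_V$ itself is neither.
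\end{enumerate}
\end{thm}
\begin{proof}
Necessity in (1) follows from Proposition \ref{sub-connections} and Theorem \ref{necessity}. For sufficiency, suppose that $\R a$ is invariant, and use this line to form the flat output $(g,w,\eta,\mu)$ of Proposition \ref{flat}.

Let $h$ belong to the subgroup generated by $\fh$. Write $ha=\chi a$ and $hw=\ell(w)a+w'$, with $w'$ in the chosen complement. Then $h$ sends $x$ to $\chi x+\ell(w)$. By (\ref{eta}), it acts on the flat output by
\[
(g,w,\eta,\mu)\mapsto\bigl(hg,\ w',\ h\eta-2\ell(w)\,a\wedge\ddot w'+\ell(\dot w)\,a\wedge\dot w',\ \mu\bigr).
\]
Take the Brunovsk\'y normal form with chains of length three for the components of $w$, and of length one for those of $g,\eta,\mu$. The displayed transformation is an ESFT of this normal form, which proves (1).

For (2), by part (1) and Lemma \ref{cascade gives invariant}, it suffices to find a representation with no invariant line. The quotient of $\fg$ by a maximal proper ideal is either one-dimensional or simple. In the first case, let it act on $\R^2$ by infinitesimal rotations. In the second case, take its adjoint representation, which is irreducible and has dimension at least three.
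\end{proof}

\subsection{One-Dimensional Groups and the Euler Operator}
The main theorems of \cite{K} concern $\dim G=1$. In this case Example \ref{planar} covers every number of controls for which partial contact curve reductions are defined.

\begin{thm}\label{dim one}
Let $m\geq2$, and append to $\gamma_0$ a further $m-2$ contact variables that do not occur in $p$. The resulting contact sub-connection has $m$ controls and a one-dimensional group $G$. It is flat, and it has no $\fg$-invariant parametrization.

In particular, substitute for its contact variables any differential expressions in any number of new functions, with values in the domain of $p$. The new contact sub-connection is not ESFL, and none of its partial contact curve reductions is ESFL.
\end{thm}
\begin{proof}
A flat output is obtained by adding the new variables to one for $\gamma_0$. Forgetting those variables and applying Proposition \ref{sub-connections} gives an equivariant morphism to $\Sigma_0$. An infinitesimal rotation of $\R^2$ has no invariant line, so Theorem \ref{necessity} excludes an invariant parametrization. Substitutions and reductions define equivariant morphisms from $G$-invariant systems, which gives the last statement.
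\end{proof}

For a reduction $\dot\theta=\bar p$ with one control, the obstruction of \cite[Sections 4.5 and 4.6]{K} says the following. If the reduction is ESFL, then the truncated Euler expression of $\bar p$ is nonzero and depends only on $t$ and $\phi_0$. Once the chain length is at least twice the order of $\bar p$, the truncated expression equals the usual one,
\[
E(\bar p)=\sum_{k\geq0}(-D)^k\partial_k\bar p.
\]
So the next statement shows that no change of variables can turn this condition into a necessary condition for flatness.

\begin{cor}
Let $\bar p$ be obtained from the function $p$ of (\ref{cubic}) by substituting for $r$ and $y$ any smooth functions of $t,\phi_0,\ldots,\phi_k$. Then there is no open set on which $E(\bar p)$ is a nonzero function of $t$ and $\phi_0$ alone.
\end{cor}
\begin{proof}
Otherwise, write $E(\bar p)=\partial_0F(t,\phi_0)\neq0$. Locally, the kernel of $E$ consists of total derivatives \cite[Theorem 4.7]{O}, so $\bar p=F+Dh$. Take a chain length $\sigma\geq1$ greater than the order of $\bar p$. Then $\psi=\theta-h$ is a state function with $\dot\psi=F(t,\phi_0)$. The functions $\psi,\ldots,\psi^{(\sigma)}$ are state coordinates, and $\psi^{(\sigma+1)}$ is a control. Hence $\dot\theta=\bar p$ is ESFL, contrary to Theorem \ref{dim one}.
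\end{proof}

\subsection{An Example with No Other Symmetries}
A system may fail to be CFL for one group and be CFL for another. For instance, (\ref{eta equation}) shows that $\Sigma_0$ is CFL with respect to translations of $\epsilon$. One might therefore weaken the conjecture by allowing the group to be chosen. A change of contact variables disposes of this version too.

\begin{thm}\label{no other}
In $\gamma_0$, substitute
\[
r=\rho+F,\qquad F=\dot y^3+y\dot y,
\]
and take chains of length four for both $\rho$ and $y$. The resulting contact sub-connection has nine states and two controls, and it is flat. Each of its infinitesimal symmetries on a connected open set is a constant multiple of $\partial_\theta$. It is not ESFL, and it is not CFL with respect to any control admissible symmetry group.
\end{thm}
\begin{proof}
The substitution is invertible, so the system is flat. By Theorem \ref{dim one}, only the statement about symmetries needs proof.

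Solving (\ref{cubic}) for $\ddot r$ gives a function of $p$ that is not affine. Since $p$ is analytic, $p_{\ddot r\ddot r}$ is nonzero on a dense open set. The same is true of $F_{\dot y}$, and by continuity we may work where both are nonzero. Let $\xi$ be an infinitesimal symmetry, and put $a=\xi y$, $b=\xi\rho$, $c=\xi\theta$.

\textbf{Step 1:} Suppose that $h,Dh,D^2h,D^3h$ are all state functions. Then $h$ and $Dh$ are independent of $\rho_3$ and $y_3$, and
\[
0=\frac{\partial^2(Dh)}{\partial y_3^2}=h_\theta\,p_{\ddot r\ddot r}\,F_{\dot y}^2.
\]
So $h_\theta=0$, and Lemma \ref{order} gives $h=h(t,\rho,y)$.

This applies to $a$ and $b$. Hence $Dc=\xi p$ is independent of $\theta$, and $Dc_\theta=0$. The same observation applied to $c_\theta$ shows that it is a constant $c_1$. Thus $c=c_1\theta+c_0$, with $c_0$ independent of $\theta$, and
\[
K:=\xi p-c_1p=Dc_0.
\]

\textbf{Step 2:} Use the jets of $r$ and $y$ as coordinates. Set
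\[
R=\xi r=b+F_ya+F_{\dot y}Da,
\]
so that
\[
K=p_{\ddot r}D^2R+p_{\dot r}DR+p_rR+p_{\dot y}Da-c_1p.
\]
The function $R$ has order at most one in $r$ and at most two in $y$, and $R_{\ddot y}=-F_{\dot y}^2a_\rho$.

Suppose that $R$ has order $l\geq0$ in $y$. Then $a_\rho\equiv0$ unless $l=2$, so in every case $Da$ has order at most $l+1$ in $y$. Therefore $K$ equals $p_{\ddot r}R_{y_l}\,y_{l+2}$ plus terms of order at most $l+1$ in $y$.

Since $K$ is a total derivative, its Euler expression in $r$ vanishes:
\[
K_r-DK_{\dot r}+D^2K_{\ddot r}-D^3K_{\dddot r}=0.
\]
Here $K_{\dddot r}=p_{\ddot r}F_{\dot y}a_\rho$ has order at most one in $y$, and it vanishes unless $l=2$. So only the third term contains $y_{l+4}$, and the coefficient is $p_{\ddot r\ddot r}R_{y_l}\not\equiv0$. This is a contradiction. We conclude that $R=R(t,r)$ and $a=a(t,y)$.

\textbf{Step 3:} We now have
\[
R(t,r)=b(t,r-F,y)+aF_y+(a_t+a_y\dot y)F_{\dot y}.
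\]
Differentiating in $r$ gives $R_r=b_\rho$. Differentiating this in $\dot y$ gives $b_{\rho\rho}=0$. Hence $R_r=b_\rho=k(t)$ for some function $k$, and
\[
a\dot y+(a_t+a_y\dot y)(3\dot y^2+y)-k(\dot y^3+y\dot y)
\]
is independent of $\dot y$. The coefficients of $\dot y^3$ and $\dot y$ give $a_y=k/3$ and $a=2ky/3$. Thus $k=0$, $a=0$, and $b=R=R(t)$.

\textbf{Step 4:} Applying $\xi$ to (\ref{cubic}) gives
\begin{equation}\label{last}
(3r^2p^2+\dot r^2-2r\ddot r)\,\xi p+R\,(2rp^3-2\ddot rp+6r^5)+2(\dot r\dot R-r\ddot R)\,p=0.
\end{equation}
The total derivative $K$ now depends only on $t,r,\dot r,\ddot r,\dot y$. By Lemma \ref{order}, it is affine in $(\ddot r,\dot y)$.

Use (\ref{cubic}) to replace the coordinate $\dot y$ by $p$. Then $\xi p=c_1p+K$ is a polynomial in $(\ddot r,p)$, so (\ref{last}) is a polynomial identity in these two variables. Evaluating it at $p=0$ and $\ddot r=\dot r^2/(2r)$ gives $6r^5R=0$. Hence $a=b=0$ and $Dc=0$, and Step 1 shows that $c$ is constant.
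\end{proof}

\subsection{Closing Remarks and Open Questions}
By Lemma \ref{cascade gives invariant}, a cascade always leaves the symmetry group acting on a linear system. In our examples both the system and its quotient are flat, but every linearization of the system selects a direction that the group moves. No refinement of the method that keeps the group acting by static feedback transformations can reach them. Theorem \ref{every group} also supports the remark in \cite[Section 4.7]{K} that the way a group acts is important: for $G=\R$, rotations and hyperbolic rotations of $V=\R^2$ give opposite answers.

For solvable groups, our argument relies on real representations with no invariant line. These have no complex analogue.
\begin{Q}
Is there a holomorphic flat contact sub-connection with $G=\mathbb C$ that has no invariant parametrization?
\end{Q}
We have not tried to minimize the number of controls in Theorem \ref{every group}.
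\begin{Q}
For a given Lie group $G$, what is the least number of controls of a flat contact sub-connection with group $G$ that has no $\fg$-invariant parametrization?
\end{Q}

\end{document}
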